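# A short proof of the continuity and differentiability of regression S and MM functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Fasano, Maronna, Sued and Yohai on the Fisher-consistency, weak continuity, weak differentiability and asymptotic normality of S and MM estimates in linear and nonlinear regression. Fisher-consistency follows from the monotonicity of one ratio, continuity from the shrinking of one sublevel set, and all the expansions from one linear identity. We also show that the uniqueness asserted in the original statement can fail, and we prove the theorem under the condition that is necessary and sufficient for it. This condition is automatic in the parts on differentiability and asymptotic normality.

## 1. Introduction

Let the observations $z_j=(x_j,y_j)\in R^p\times R$ have a common distribution $G_0$ and satisfy
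$$y_j=g(x_j,\beta_0)+u_j. \tag{1.1}$$
Here $\beta_0\in B\subseteq R^q$ is unknown, $g$ is Borel in $x$ and continuous in $\beta$, and the error $u_j$ has distribution $F_0$ and is independent of $x_j$. The errors may be asymmetric, and different observations may be dependent.

Two standard robust estimates of $\beta_0$ are the S estimate of Rousseeuw and Yohai [14] and the MM estimate of Yohai [16]. Fasano, Maronna, Sued and Yohai [4] studied them as functionals, in the sense of Hampel [5]. Their main result, Theorem 6 of [4], gives Fisher-consistency, weak continuity, influence functions, weak differentiability, and asymptotic normality under three sampling schemes. Its proof passes through five theorems and eight lemmas. It also uses the convolution theorem of Ibragimov [7], following Mizera [13], and two earlier lemmas of Yohai.

More recently, Lopuhaä, Gares and Ruiz-Gazen [12] and Lopuhaä [11] obtained parallel results for linear models with structured covariance matrices. They consider independent observations and prove uniqueness for elliptical errors. Like [4], they first confine the solutions to a compact set and then identify the limit.

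The proof given here has three ingredients.

1. The derivative of the location criterion, divided by $1-\rho$, is monotone. This replaces Ibragimov's theorem and the separate treatment of symmetric errors.
2. The set of parameters that fit $G_n$ at least as well as the limiting parameter does shrinks to that parameter. This gives existence and continuity of the M, S and scale functionals together, and replaces Lemmas 4–8 of [4]. No preliminary bounds on the scale or on the regression parameter are needed.
3. The estimating equation is linearized before taking expectations. The influence function is then a special case of weak differentiability, and the interchange assumption of [4] (Condition 6 there) is not needed.

The underlying techniques are classical. The first is the sign-change argument of total positivity (Karlin [8]). The second is the consistency argument of Wald [15], run on an almost sure representation. The third uses oscillation bounds as in Huber [6]. From [4] we keep the conditioning on $x$, the normalization of divergent parameters, the estimating equations and the choice of central limit theorems. For ergodic errors we add an integration by parts against a weighted empirical process, a device familiar from Koul [9]. It supplies a step that is missing in [4].

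Theorem 6 of [4] is not correct exactly as printed. Its parts (i)–(iii) fail in Example 1 below, part (iii) needs continuity of $g$ in $x$, and the influence function of the intercept contains misprints. Remark 2 lists the differences between that statement and ours.

Section 2 defines the functionals. Sections 3, 4 and 5 state the results on Fisher-consistency, continuity and differentiability. Section 6 states the main theorem, and the proofs are collected in Section 7.

## 2. Definitions of the functionals

We write $\mathrm E_G$ for expectation when $z=(x,y)$ has distribution $G$, and $\mathrm E$ for $\mathrm E_{G_0}$. The arrows $\to_w$ and $\to_d$ denote weak convergence and convergence in distribution. The fitted model includes an intercept, so we put
$$\xi=(\beta',\alpha)'\in B\times R,\qquad r(z,\xi)=y-g(x,\beta)-\alpha .$$

**Condition 1.** If $\beta\ne\beta_0$, then $g(x,\beta)-g(x,\beta_0)$ is not a.s. constant.

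Throughout, $\rho_0$ and $\rho_1$ are *bounded $\rho$-functions*. That is, each is even and continuous, with $\rho(0)=0$ and $\rho(\infty)=1$, and on $[0,\infty)$ it is nondecreasing, and strictly increasing as long as it is below 1. Fix $\delta\in(0,1)$ and define
$$L_i(G,\xi,s)=\mathrm E_G\,\rho_i\big(r(z,\xi)/s\big),\qquad S^*(G,\xi)=\inf\{s>0:L_0(G,\xi,s)\le\delta\}.$$
The scale, S and MM functionals are
$$S(G)=\inf_\xi S^*(G,\xi),\quad T_{\rm S}(G)=\arg\min_\xi S^*(G,\xi),\quad T_{\rm MM}(G)=\arg\min_\xi L_1(G,\xi,S(G)).$$
If there are several minimizers, any one may be chosen, measurably when $G$ is random. The estimates are the values of these functionals at the empirical distribution.

The definition by an inequality follows Lopuhaä [10]. The function $L_i$ is continuous in $(\xi,s)$ and decreases to 0 as $s\to\infty$. Hence, for $s>0$,
$$S^*(G,\xi)\le s\iff L_0(G,\xi,s)\le\delta. \tag{2.1}$$
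If $L_0(G,\xi,\cdot)$ takes the same value at $s_1<s_2$, then a.s. $r=0$ or $\rho_0(r/s_2)=1$, so this function is constant on $(0,s_2]$. Therefore a positive $S^*(G,\xi)$ is the *unique* root of $L_0(G,\xi,s)=\delta$, which is the usual definition. It follows that, if $S(G)>0$,
$$L_0(G,\xi,S(G))\ge\delta,\quad\text{with equality exactly when $\xi$ minimizes }S^*(G,\cdot). \tag{2.2}$$

## 3. Fisher-consistency of S and MM functionals

We call a density $f:R\to[0,\infty)$ *unimodal* with mode $a$ if it is nondecreasing on $(-\infty,a]$ and nonincreasing on $[a,\infty)$. It has a *flat top* if it equals its essential supremum on an interval of positive length. The densities called strongly unimodal in [4] are the unimodal ones with a unique maximum. They have no flat top, unless $f(a)$ has been set above both one-sided limits at $a$.

**Condition 2.** For $i=0,1$ there is $m_i>0$ such that $\rho_i(t)=1$ exactly when $|t|\ge m_i$, and $\log(1-\rho_i)$ is concave on $(-m_i,m_i)$.

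Put $\sigma_0=S(G_0)$, and let $J_i$ be the set of minimizers of $t\mapsto \mathrm E\rho_i((u-t)/\sigma_0)$.

**Theorem 1.** *Assume (1.1), Conditions 1 and 2, and that $F_0$ has a unimodal density $f$. Then $\sigma_0>0$ and each $J_i$ is a nonempty compact interval. Every point of $\{\beta_0\}\times J_i$ minimizes $L_i(G_0,\cdot,\sigma_0)$, and the minimizer is unique if and only if $J_i$ is a single point. This happens in each of the following cases:*

*(a) $\rho_i$ is $C^2$ and $\mathrm E\rho_i''((u-t)/\sigma_0)\ne0$ for some $t\in J_i$;*

*(b) $f$ has no flat top and $\log(1-\rho_i)$ is strictly concave on $(-m_i,m_i)$;*

*(c) $f$ has no flat top and $F_0$ is symmetric.*

Case (b) covers the bisquare family. The next example shows that a unique maximum of $f$ is not sufficient by itself.

**Example 1.** Take
$$1-\rho_0(t)=1-\rho_1(t)=e^{-|t|}\min\{1,(4-|t|)_+\},\qquad f(u)=\kappa\, e^{-\min(u,1)}\mathbf 1_{[0,7]}(u),$$
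where $\kappa$ normalizes $f$. Let $\delta=\min_t\mathrm E\rho_0(u-t)$, $B=R$ and $g(x,\beta)=\beta x$, with $x$ uniform on $[-1,1]$. All hypotheses of parts (i)–(iii) of Theorem 6 of [4] hold. Nevertheless, every $(\beta,2)$ with $|\beta-\beta_0|\le1$ solves both the S and the MM problem, and no choice of $T_{\rm S}$ is weakly continuous at $G_0$. This is verified in Section 7.5.

## 4. Weak continuity of M and S functionals

In this section $G_0$ is an arbitrary distribution, and Conditions 1 and 2 are not assumed.

**Condition 3.** One of the following holds.

(a) $B$ is compact. In this case put $c=0$.

(b) $B=R^p$ and $g(x,\beta)=\beta'x$. In this case put $c=\sup\{\mathrm P_{G_0}(\beta'x+\alpha=0):\beta\ne0,\ \alpha\in R\}$.

The next condition concerns a sequence $\{G_n\}$ of possibly random distributions.

**Condition 4.** For each real Borel function $d$ with $\mathrm E|d(z)|<\infty$, we have $\mathrm E_{G_n}d(z)\to\mathrm E\,d(z)$ a.s.

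**Theorem 2.** *Assume Condition 3. Suppose either that $g$ is jointly continuous and $G_n\to_wG_0$, or that Condition 4 holds, in which case the conclusions hold a.s.*

*(i) Suppose that $s_n\to\sigma>0$ and that $L_i(G_0,\cdot,\sigma)$ has a unique minimizer $\xi^*$, with $L_i(G_0,\xi^*,\sigma)<1-c$. Then $L_i(G_n,\cdot,s_n)$ has minimizers for large $n$, and they converge to $\xi^*$.*

*(ii) Suppose that $S^*(G_0,\cdot)$ has a unique minimizer, that $S(G_0)>0$ and that $\delta<1-c$. Then $T_{\rm S}(G_n)$ exists for large $n$, $T_{\rm S}(G_n)\to T_{\rm S}(G_0)$ and $S(G_n)\to S(G_0)$.*

When $c=0$, the inequality in (i) follows from uniqueness. Thus Theorem 2 also gives the general continuity results of [4], Theorems 2 and 3 there.

**Remark 1.** Continuity in $x$ is used tacitly in Lemma 4 of [4], and weak continuity can fail without it. Take $B=[-1,1]$, $\beta_0=1$, $x$ uniform on $[0,1]$, normal errors and bisquare losses. Let $g(x,\beta)$ be $\beta x$ for irrational $x$ and $-\beta x$ for rational $x$. With $x_n=\lfloor nx\rfloor/n$, the distributions of $(x_n,x_n+u)$ converge weakly to $G_0$. But they follow the model with parameter $-1$, so by Theorem 1 their S and MM slopes equal $-1$ for $n\geq 2$.

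## 5. Differentiability of solutions of estimating equations

The *influence function* $I(z)$ of a functional $T$ at $G_0$ is the right derivative of $T((1-\varepsilon)G_0+\varepsilon\delta_z)$ at $\varepsilon=0$, where $\delta_z$ is the point mass at $z$. Following [4], *weak differentiability* at $\{G_n\}$ refers to the expansion
$$T(G_n)-T(G_0)=\mathrm E_{G_n}I+o(\|\mathrm E_{G_n}I\|). \tag{5.1}$$

We obtain such expansions from the next theorem, in which the nuisance parameter $\tau$ may be absent.

**Theorem 3.** *Let $\Psi(z,\theta,\tau)\in R^k$, with $\theta\in R^k$, be Borel in $z$. Suppose that $\dot\Psi=\partial\Psi/\partial\theta$ exists and is continuous in $(\theta,\tau)$ on a closed ball $N$ centered at $(\theta_0,\tau_0)$. Suppose also that $\mathrm E\sup_N\|\dot\Psi\|<\infty$ and that $D_0=\mathrm E\dot\Psi(z,\theta_0,\tau_0)$ is nonsingular.*

*Let $\{G_n\}$ satisfy Condition 4. If, a.s., $(\theta_n,\tau_n)\to(\theta_0,\tau_0)$ and $\mathrm E_{G_n}\Psi(z,\theta_n,\tau_n)=0$ for large $n$, then*
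$$\theta_n-\theta_0=-\big(D_0^{-1}+o(1)\big)\,\mathrm E_{G_n}\Psi(z,\theta_0,\tau_n)\quad\text{a.s.} \tag{5.2}$$

## 6. S and MM estimates

Let $T=(T_{\rm S},T_{\rm MM},S)$ and $\psi_i=\rho_i'$. Denote by $\dot g$ and $\ddot g$ the gradient and Hessian of $g$ in $\beta$. Choose $\alpha_{0i}\in J_i$ and put
$$t_i=\frac{y-g(x,\beta_0)-\alpha_{0i}}{\sigma_0},\qquad a_{0i}=\mathrm E\psi_i'(t_i),\qquad e_{0i}=\mathrm E\,t_i\psi_i'(t_i),\qquad d_0=\mathrm E\,t_0\psi_0(t_0),$$
$$b_0=\mathrm E\dot g(x,\beta_0),\quad v=\dot g(x,\beta_0)-b_0,\quad \gamma=(\dot g(x,\beta_0)',1)',\quad A_0=\mathrm E\,vv',\quad C_0=\mathrm E\,\gamma\gamma'.$$

**Condition 5.** The functions $\rho_0$ and $\rho_1$ are $C^2$. The function $g$ is $C^2$ in $\beta$ on a ball $\|\beta-\beta_0\|\le\eta$ contained in $B$, and
$$\Lambda(x)=1+\sup_{\|\beta-\beta_0\|\le\eta}\big(\|\dot g(x,\beta)\|^2+\|\ddot g(x,\beta)\|\big)$$
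is $G_0$-integrable. The numbers $a_{00},a_{01},d_0$ are nonzero, and $A_0$ is nonsingular.

For $\theta=(\xi^0,\xi^1,s)$, with $\xi^i=(\beta^i,\alpha^i)$, let $\Psi(z,\theta)$ consist of the three blocks
$$\psi_i\Big(\frac{r(z,\xi^i)}{s}\Big)\binom{\dot g(x,\beta^i)}{1}\quad(i=0,1),\qquad \rho_0\Big(\frac{r(z,\xi^0)}{s}\Big)-\delta. \tag{6.1}$$
Put $\theta_0=(\beta_0,\alpha_{00},\beta_0,\alpha_{01},\sigma_0)$, and define $I=(I_{\beta,0},I_{\alpha,0},I_{\beta,1},I_{\alpha,1},I_\sigma)$ by
$$
\begin{aligned}
I_\sigma&=\frac{\sigma_0}{d_0}\big(\rho_0(t_0)-\delta\big),\qquad I_{\beta,i}=\frac{\sigma_0}{a_{0i}}\psi_i(t_i)A_0^{-1}v,\\
I_{\alpha,i}&=\frac{\sigma_0}{a_{0i}}\psi_i(t_i)\big(1-b_0'A_0^{-1}v\big)-\frac{e_{0i}}{a_{0i}}I_\sigma .
\end{aligned} \tag{6.2}
$$

The parts of the main theorem are numbered as in Theorem 6 of [4].

**Theorem 4.** *Assume (1.1), Conditions 1 and 2, that $\rho_1\le\rho_0$, and that $F_0$ has a unimodal density.*

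*(i) $(\beta_0,\alpha_{00})$ solves the S problem at $G_0$. It is the only solution if and only if $J_0$ is a single point. In that case, symmetry of $F_0$ about $\mu_0$ implies $\alpha_{00}=\mu_0$.*

*(ii) The same holds for the MM problem, with $\alpha_{01}$ and $J_1$.*

*From now on, assume also Condition 3 and $\delta<1-c$.*

*(iii) If $J_0$ and $J_1$ are single points and $g$ is jointly continuous, then $T$ is weakly continuous at $G_0$.*

*In the remaining parts, assume Condition 5 in place of the two hypotheses in (iii).*

*(iv) $T(G_0)=\theta_0$, the matrix $D_0=\mathrm E\dot\Psi(z,\theta_0)$ is nonsingular, and the influence function of $T$ at $G_0$ is (6.2).*

*(v) If $\{G_n\}$ satisfies Condition 4, then (5.1) holds a.s.*

*(vi) If, in addition, $n^{1/2}\mathrm E_{G_n}I\to_dH$, then*
$$n^{1/2}\big(T(G_n)-T(G_0)\big)=n^{1/2}\mathrm E_{G_n}I+o_p(1)\to_dH .$$

*In (vii)–(ix), $G_n$ is the empirical distribution of $z_1,\dots,z_n$.*

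*(vii) If the $(x_j,u_j)$ are i.i.d., then $n^{1/2}(T(G_n)-T(G_0))\to_dN(0,\mathrm E\,II')$.*

*(viii) Suppose that $\{u_j\}$ is stationary and ergodic, and that $\{x_j\}$ is i.i.d. and independent of $\{u_j\}$. Let $\beta_n$ be the $\beta$-component of $T_{\rm S}(G_n)$ if $i=0$, and of $T_{\rm MM}(G_n)$ if $i=1$. Then*
$$n^{1/2}(\beta_n-\beta_0)\to_dN\Big(0,\ \frac{\sigma_0^2\,\mathrm E\psi_i^2(t_i)}{a_{0i}^2}A_0^{-1}\Big).$$

*(ix) Suppose that $\{(x_j,u_j)\}$ is a stationary $\phi$-mixing sequence with $\sum_n\phi_n^{1/2}<\infty$, that $\{x_j\}$ and $\{u_j\}$ are independent, and that $F_0$ is symmetric about $\mu_0$. Then $T_{\rm MM}(G_0)=(\beta_0,\mu_0)$ and*
$$n^{1/2}\big(T_{\rm MM}(G_n)-T_{\rm MM}(G_0)\big)\to_dN\Big(0,\ \frac{\sigma_0^2}{a_{01}^2}C_0^{-1}\Big(\sum_{j=-\infty}^\infty c_jC_j\Big)C_0^{-1}\Big).$$
*Here, with $\gamma_j$ the value of $\gamma$ at $x_j$, we put for $j\ge0$*
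$$c_j=c_{-j}=\mathrm E\,\psi_1\Big(\frac{u_1-\mu_0}{\sigma_0}\Big)\psi_1\Big(\frac{u_{1+j}-\mu_0}{\sigma_0}\Big),\qquad C_j=C_{-j}'=\mathrm E\,\gamma_1\gamma_{1+j}' .$$

**Remark 2.** The statement differs from Theorem 6 of [4] as follows.

- In (i)–(iii), the sets $J_i$ are claimed in [4] to be always single points. Example 1 shows that this must be assumed, and Remark 1 explains the continuity assumption in (iii). Parts (iv)–(ix) need neither assumption.
- Formula (6.12) of [4] for $I_{\alpha,1}$ has the opposite sign, and has $\alpha_{01}$ instead of $\alpha_{00}$ inside $\rho_0$. Also, $e_{01}$ is defined there with $\psi_0'$. These are misprints: our (6.2) agrees with the special cases (6.13) and (6.22) of [4].
- Condition 5 says explicitly that $\beta_0$ is interior to $B$, which [4] uses in differentiating the criteria.
- Part (v) does not need Condition 6 of [4], and (vii) is stated for the whole vector $T$.

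**Remark 3.** Part (viii) does not follow from (vi) and a central limit theorem for $I_{\beta,i}$, which is the route taken in [4]. The remainder in (5.1) involves all coordinates of $\mathrm E_{G_n}I$. Under ergodicity alone, the intercept and scale coordinates need not be $O_p(n^{-1/2})$. This is the reason for the nuisance parameter in Theorem 3.

## 7. Proofs

Besides elementary measure theory, we use the following textbook facts.

**(F1)** On a separable metric space, if $G_n\to_wG_0$, there are $z_n\sim G_n$ and $z\sim G_0$ on one probability space with $z_n\to z$ a.s. Moreover, there is a countable family of bounded continuous functions such that convergence of their integrals implies weak convergence. See [2], Theorem 11.7.2 and the proof of Theorem 11.4.1.

**(F2)** The empirical distributions of a stationary ergodic sequence satisfy Condition 4, by Birkhoff's theorem. A stationary $\phi$-mixing sequence is ergodic. So is the pair formed by an i.i.d. sequence and an independent stationary ergodic one ([3], Theorem 2.36).

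**(F3)** Let $\{X_j\}$ be stationary, centered and square integrable. Suppose that it is either an ergodic martingale difference sequence or $\phi$-mixing with $\sum\phi_n^{1/2}<\infty$. Then $n^{-1/2}\sum_{j\le n}X_j$ has a centered normal limit, whose covariance is the sum of the autocovariances over all integer lags. See [1], Theorems 23.1 and 20.1. The vector case follows by the Cramér–Wold device.

### 7.1. Proof of Theorem 1

**Lemma 1.** *Let $\rho$ be a bounded $\rho$-function that satisfies Condition 2 with constant $m$, and let $f$ be unimodal with mode 0. Then the minimizers of $\int\rho(u-t)f(u)\,du$ form a nonempty compact interval $J$. If $f$ has no flat top, then $J\subset(-m,m)$ and $\log(1-\rho)$ is affine on $J$.*

*Proof.* Put $\varphi=1-\rho$, so that $J$ is the set of maximizers of $h(t)=\int\varphi(t-u)f(u)\,du$. Write $f(u)=\nu((-\infty,u])$ a.e., where the finite signed measure $\nu$ is nonnegative on $(-\infty,0)$ and nonpositive on $(0,\infty)$. By Fubini's theorem, $h(t)=\int\big(\int_{-\infty}^{t-w}\varphi\big)\,\nu(dw)$, and so
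$$h'(t)=\int\varphi(t-w)\,\nu(dw). \tag{7.1}$$
Thus $h'\ge0$ on $(-\infty,-m]$ and $h'\le0$ on $[m,\infty)$. For $|t|<m$,
$$\frac{h'(t)}{\varphi(t)}=\int R_w(t)\,\nu(dw),\qquad R_w(t)=\frac{\varphi(t-w)}{\varphi(t)}. \tag{7.2}$$
By log-concavity, $R_w$ is nonincreasing for $w<0$ and nondecreasing for $w>0$, while $R_0=1$. Hence $h'/\varphi$ is nonincreasing on $(-m,m)$. So $h$ is first nondecreasing and then nonincreasing. It is also nonnegative, not identically zero, and tends to 0 at $\pm\infty$. Therefore $J$ is a nonempty compact interval.

Now suppose that $f$ has no flat top. If $J$ meets $[m,\infty)$, then $m\in J$ and $h'(m)=0$. By (7.1), $f$ then equals a constant $k$ on $(0,2m)$. As there is no flat top, $f>k$ on $(-\varepsilon,0)$ for small $\varepsilon>0$. This gives $h(m-\varepsilon)>k\int\varphi=h(m)$, a contradiction. The same argument applies on the left, so $J=[s,t]\subset(-m,m)$.

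Since $h'(s)=h'(t)=0$, (7.2) gives $\int(R_w(t)-R_w(s))\,\nu(dw)=0$. On each open half-line the integrand and $\nu$ have opposite signs, so $R_w(s)=R_w(t)$ for $|\nu|$-almost all $w$. The measure $|\nu|$ charges every punctured neighborhood of 0, since otherwise $f$ would have a flat top. Hence, for some arbitrarily small $w\ne0$, the concave function $\log\varphi$ has equal increments over $[s,t]$ and $[s-w,t-w]$. This forces it to be affine on $[s,t]$. ∎

*Proof of Theorem 1.* Put $q_i(t,s)=\mathrm E\rho_i((u-t)/s)$ and $Q_i(s)=\min_tq_i(t,s)$. The minimum exists by Lemma 1, applied to $\rho_i(\cdot/s)$ after a translation. Conditioning on $x$ gives
$$L_i(G_0,\xi,s)=\mathrm E\,q_i\big(g(x,\beta)-g(x,\beta_0)+\alpha,\ s\big), \tag{7.3}$$
and therefore $\min_\xi L_i(G_0,\xi,s)=Q_i(s)$. Since $Q_0(s)\ge1-2m_0s\sup f>\delta$ for small $s$, (2.1) shows that $\sigma_0>0$. By Lemma 1, $J_i$ is a nonempty compact interval.

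By (7.3), $\xi$ minimizes $L_i(G_0,\cdot,\sigma_0)$ exactly when $g(x,\beta)-g(x,\beta_0)+\alpha\in J_i$ a.s. This holds on $\{\beta_0\}\times J_i$. If $J_i$ is a single point, Condition 1 shows that it holds nowhere else.

Finally, suppose that $J_i$ has positive length. In case (a), the second derivative of $q_i(\cdot,\sigma_0)$ vanishes throughout $J_i$, contrary to the hypothesis. Case (b) contradicts Lemma 1. In case (c), the mode is the center of symmetry, since otherwise $f$ would have a flat top between the mode and its mirror image. Translate this point to 0. Then the even function $\log(1-\rho_i(\cdot/\sigma_0))$ is affine, hence constant, on the symmetric interval $J_i$. This is impossible for a bounded $\rho$-function. ∎

### 7.2. Proof of Theorem 2

Suppose first that $g$ is jointly continuous and $G_n\to_wG_0$. We allow $x$ to range over any separable metric space in case (a). Take $z_n\to z=(x,y)$ a.s. as in (F1), and let $s_n\to\sigma>0$. By bounded convergence,
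$$\xi_n\to\xi\quad\Longrightarrow\quad L_i(G_n,\xi_n,s_n)\to L_i(G_0,\xi,\sigma). \tag{7.4}$$

Suppose instead that $\|\xi_n\|\to\infty$ and $\xi_n/\|\xi_n\|\to(\bar\beta,\bar\alpha)$. In case (a), $|r(z_n,\xi_n)|\to\infty$ a.s. In case (b), $r(z_n,\xi_n)/\|\xi_n\|\to-(\bar\beta'x+\bar\alpha)$, so $|r(z_n,\xi_n)|\to\infty$ with probability at least $1-c$. In both cases Fatou's lemma gives
$$\liminf_n L_i(G_n,\xi_n,s_n)\ge1-c. \tag{7.5}$$

*Part (i).* Consider the closed sets
$$K_n=\{\xi:L_i(G_n,\xi,s_n)\le L_i(G_n,\xi^*,s_n)\},$$
which contain $\xi^*$. We claim that
$$\sup_{\xi\in K_n}\|\xi-\xi^*\|\to0. \tag{7.6}$$
Otherwise, along a subsequence, there are $\xi_n\in K_n$ that either converge to a point other than $\xi^*$ or diverge with a limiting direction. By (7.4) in the first case and (7.5) in the second,
$$\liminf L_i(G_n,\xi_n,s_n)>L_i(G_0,\xi^*,\sigma)=\lim L_i(G_n,\xi^*,s_n).$$
This contradicts $\xi_n\in K_n$ and proves (7.6). In particular, $K_n$ is compact for large $n$, so minimizers exist. They lie in $K_n$ and therefore converge to $\xi^*$.

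*Part (ii).* Put $\xi^*=T_{\rm S}(G_0)$ and $\sigma=S(G_0)$. For $0<\varepsilon<\sigma$ we have
$$L_0(G_0,\xi^*,\sigma-\varepsilon)>\delta>L_0(G_0,\xi^*,\sigma+\varepsilon).$$
By (7.4) and (2.1), it follows that
$$\xi_n\to\xi^*\quad\Longrightarrow\quad S^*(G_n,\xi_n)\to\sigma. \tag{7.7}$$
Take $s_n=S^*(G_n,\xi^*)$. By (7.7) and (2.2), the hypotheses of (i) hold with $i=0$. For large $n$ we have $L_0(G_n,\xi^*,s_n)=\delta$, so $K_n=\{\xi:S^*(G_n,\xi)\le s_n\}$. By (2.1), $S^*(G_n,\cdot)$ is lower semicontinuous, so it attains its minimum, and only within the compact set $K_n$. Now (7.6) gives $T_{\rm S}(G_n)\to\xi^*$, and (7.7) gives $S(G_n)\to\sigma$.

*Under Condition 4.* In case (b), $g$ is already jointly continuous. In case (a), replace $x$ by the random element $g(x,\cdot)$ of the separable space $C(B)$, and replace $g$ by the evaluation map, which is jointly continuous. This changes neither the $L_i$ nor the validity of Condition 4. In both cases (F1) gives $G_n\to_wG_0$ a.s., and the preceding argument applies to each such realization. ∎

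### 7.3. Proof of Theorem 3

Let $\omega_l(z)$ be the supremum of $\|\dot\Psi(z,\theta,\tau)-\dot\Psi(z,\theta_0,\tau_0)\|$ over the points of $N$ within distance $1/l$ of the center. By dominated convergence, $\mathrm E\omega_l\to0$. With probability one, the convergence in Condition 4 holds simultaneously for all the $\omega_l$ and for the entries of $\dot\Psi(z,\theta_0,\tau_0)$.

Apply the fundamental theorem of calculus for each $z$, and then integrate with respect to $G_n$. For large $n$ this gives
$$0=\mathrm E_{G_n}\Psi(z,\theta_0,\tau_n)+D_n(\theta_n-\theta_0),\qquad D_n=\mathrm E_{G_n}\int_0^1\dot\Psi\big(z,\theta_0+\lambda(\theta_n-\theta_0),\tau_n\big)\,d\lambda .$$
For every $l$ we have $\limsup_n\|D_n-D_0\|\le\mathrm E\omega_l$. Hence $D_n\to D_0$, and (5.2) follows. ∎

### 7.4. Proof of Theorem 4

**Parts (i)–(iii).** Parts (i) and (ii) follow from Theorem 1 and (2.2), since $J_i$ is symmetric about $\mu_0$ whenever $F_0$ is. For (iii), Theorem 2(ii) gives the convergence of $T_{\rm S}(G_n)$ and $S(G_n)$. Moreover,
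$$\min_\xi L_1(G_0,\xi,\sigma_0)\le\min_\xi L_0(G_0,\xi,\sigma_0)=\delta<1-c.$$
So Theorem 2(i), with $s_n=S(G_n)$, gives the convergence of $T_{\rm MM}(G_n)$.

**Parts (iv)–(vi).** By Theorem 1(a), $J_0$ and $J_1$ are single points, so $T(G_0)=\theta_0$. Let $\{G_n\}$ satisfy Condition 4. The argument for (iii) shows that $\theta_n=T(G_n)\to\theta_0$ a.s.

Each $\psi_i$ is $C^1$ with compact support. Hence, near $\theta_0$, both $\|\Psi\|$ and $\|\dot\Psi\|$ are bounded by a constant times $\Lambda(x)$, and a.s. $\mathrm E_{G_n}\Lambda<\infty$ for large $n$. We may therefore differentiate $L_i(G_n,\cdot,S(G_n))$ under the expectation at its interior minimizer. Together with (2.2), this gives
$$\mathrm E_{G_n}\Psi(z,\theta_n)=0\quad\text{for large }n. \tag{7.8}$$
The choice $G_n=G_0$ shows that $\mathrm E\Psi(z,\theta_0)=0$. In particular, $\mathrm E\psi_i(t_i)=0$.

Now differentiate (6.1) at $\theta_0$. Since $t_i$ is independent of $x$, the terms in which $\psi_i(t_i)$ multiplies a function of $x$ have mean zero. Thus, for a vector $(h_0,h_1,k)$ partitioned like $\theta$,
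$$-\sigma_0D_0\begin{pmatrix}h_0\\h_1\\k\end{pmatrix}=\begin{pmatrix}a_{00}C_0h_0+e_{00}k\,\mathrm E\gamma\\ a_{01}C_0h_1+e_{01}k\,\mathrm E\gamma\\ d_0k\end{pmatrix},\qquad C_0=\begin{pmatrix}A_0+b_0b_0'&b_0\\b_0'&1\end{pmatrix}.$$
This system is block triangular and $\det C_0=\det A_0\neq0$, so $D_0$ is nonsingular. Direct multiplication gives
$$C_0\binom01=\mathrm E\gamma,\qquad C_0\binom{A_0^{-1}v}{1-b_0'A_0^{-1}v}=\gamma. \tag{7.9}$$
Hence the vector (6.2) satisfies $-D_0I=\Psi(z,\theta_0)$. In particular, $\mathrm EI=0$ and $\mathrm E\|I\|^2<\infty$.

Theorem 3, without $\tau$, now yields
$$T(G_n)-T(G_0)=(\mathrm{Id}+o(1))\,\mathrm E_{G_n}I\quad\text{a.s.} \tag{7.10}$$
This is (v), and (vi) follows by Slutsky's lemma. To complete (iv), fix $z$ and positive $\varepsilon_n\to0$. The sequence $G_n=(1-\varepsilon_n)G_0+\varepsilon_n\delta_z$ satisfies Condition 4, and $\mathrm E_{G_n}I=\varepsilon_nI(z)$. Dividing (7.10) by $\varepsilon_n$ shows that $I$ is the influence function.

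**Parts (vii) and (ix).** By (F2), Condition 4 holds. By (F3), (vi) applies with $H$ centered normal, with covariance equal to the sum of the autocovariances of $\{I(z_j)\}$. This proves (vii).

In (ix), symmetry gives $\alpha_{01}=\mu_0$ and $e_{01}=0$. By (7.9), the MM block of $I$ is then $(\sigma_0/a_{01})\psi_1(t_1)C_0^{-1}\gamma$. Since $\{x_j\}$ and $\{u_j\}$ are independent, its autocovariance at lag $j$ is $(\sigma_0/a_{01})^2c_jC_0^{-1}C_jC_0^{-1}$, as required.

**Part (viii).** Condition 4 again holds by (F2). Let $\alpha_n$ be the intercept fitted together with $\beta_n$, and put $\sigma_n=S(G_n)$. In the $i$th block of (7.8), subtract $b_0$ times the last equation from the others. This gives
$$\mathrm E_{G_n}\,\psi_i\Big(\frac{y-g(x,\beta_n)-\alpha_n}{\sigma_n}\Big)\big(\dot g(x,\beta_n)-b_0\big)=0 .$$
Apply Theorem 3 to this equation, with $\theta=\beta$ and $\tau=(\alpha,s)$. The derivative in $\beta$ is bounded by a constant times $\Lambda$, and its mean at the limit point is $-(a_{0i}/\sigma_0)A_0$. Writing $v_j=\dot g(x_j,\beta_0)-b_0$, we get
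$$n^{1/2}(\beta_n-\beta_0)=\Big(\frac{\sigma_0}{a_{0i}}A_0^{-1}+o(1)\Big)\,n^{-1/2}\sum_{j\le n}\psi_i\Big(\frac{u_j-\alpha_n}{\sigma_n}\Big)v_j. \tag{7.11}$$

We show that $(\alpha_n,\sigma_n)$ may be replaced by its limit in this sum. Put
$$k_n(t)=\psi_i\Big(\frac{t-\alpha_n}{\sigma_n}\Big)-\psi_i\Big(\frac{t-\alpha_{0i}}{\sigma_0}\Big),\qquad W_n(t)=n^{-1/2}\sum_{j\le n}\mathbf 1_{\{u_j\ge t\}}v_j .$$
Almost surely, $\sup|k_n'|\to0$, and for large $n$ the function $k_n$ vanishes outside a fixed nonrandom compact interval $K$. The $v_j$ are i.i.d., centered and independent of the errors, so $\mathrm E\|W_n(t)\|^2\le\operatorname{tr}A_0$ for all $t$. Hence $\int_K\|W_n(t)\|\,dt=O_p(1)$. Therefore, for large $n$,
$$\Big\|n^{-1/2}\sum_{j\le n}k_n(u_j)v_j\Big\|=\Big\|\int_Kk_n'(t)W_n(t)\,dt\Big\|\le\sup|k_n'|\int_K\|W_n(t)\|\,dt=o_p(1).$$

The remaining summands $\psi_i((u_j-\alpha_{0i})/\sigma_0)v_j$ are stationary and ergodic, with covariance $\mathrm E\psi_i^2(t_i)A_0$. They are martingale differences for the $\sigma$-fields generated by all the errors and $x_1,\dots,x_j$. So (F3) and (7.11) give (viii). ∎

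### 7.5. Verification of Example 1

Condition 2 holds with $m_i=4$, because $\log(1-\rho_i(t))=-|t|+\min\{0,\log(4-|t|)\}$ is concave on $(-4,4)$. The density is unimodal with a unique maximum at 0. Condition 1 holds, and $c=0$.

In the notation of Lemma 1,
$$\nu=\kappa\big(\delta_0-e^{-w}\mathbf 1_{(0,1)}(w)\,dw-e^{-1}\delta_7\big).$$
For $1\le t\le3$, (7.1) gives
$$h'(t)=\kappa\Big(e^{-t}-\int_0^1e^{w-t}e^{-w}\,dw\Big)=0 .$$
Since $h'/\varphi$ is nonincreasing on $(-4,4)$, we get $[1,3]\subset J$. By (7.3), $\min_\xi L_0(G_0,\xi,1)=\delta$, and this minimum is attained at every $(\beta,2)$ with $|\beta-\beta_0|\le1$. Each $S^*(G_0,\xi)$ is positive by Theorem 1, so it is the unique root of $L_0(G_0,\xi,s)=\delta$. Hence $\sigma_0=1$, and all these points solve both problems.

Let $\xi^*$ be the value chosen for $T_{\rm S}(G_0)$, and let $\xi=(\beta,\alpha)$ be another solution. Let $H$ be the distribution of $(x,\beta x+\alpha+kZ)$, where $Z$ is Bernoulli with mean $\delta$ and independent of $x$. Fix $k$ so large that $L_0(H,\xi,1)=\delta<L_0(H,\xi^*,1)$. By continuity, $L_0(H,\cdot,1)>\delta$ on a neighborhood $U$ of $\xi^*$.

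For $G_\varepsilon=(1-\varepsilon)G_0+\varepsilon H$, (2.1) now gives $S^*(G_\varepsilon,\xi)\le1<S^*(G_\varepsilon,\zeta)$ for all $\zeta\in U$. So no S solution at $G_\varepsilon$ lies in $U$, for any $\varepsilon\in(0,1)$, although $G_\varepsilon\to_wG_0$ as $\varepsilon\to0$. ∎
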